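\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cE}{\mathcal E}
\newcommand{\ob}{\overline\beta}
\newcommand{\ub}{\underline\beta}
\newcommand{\wt}{\widetilde}
\newcommand{\ARA}{\mathrm{ARA}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\bc}{\mathbf c}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}

\title{Optimal Liquidity Provision with Non-Vanishing Profits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a small liquidity provider in a limit order market with a martingale mid price, an It\^o spread of order $\eps$, and arrival rates of order $\eps^{-\vt}$. The rescaled market coefficients and the absolute risk aversion are bounded and bounded away from zero. K\"uhn and Muhle-Karbe treated $\vt\in(0,1)$, where profits vanish as $\eps\to0$. For $\vt=1$, we prove that the optimal utility converges to that of a frictionless market with a second risky asset. For $\vt>1$, the certainty equivalent has exact order $\min\{\eps^{2-2\vt},\eps^{-\vt}\}$. We find its leading term in a class of smooth factor models, assuming for $\vt\ge2$ that no factor is spanned by the price.
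\end{abstract}

\section{Introduction}

A trader who posts limit orders earns the bid-ask spread whenever a purchase is followed by a sale. In between, she holds an inventory whose value fluctuates. Her success therefore depends on the width of the spread relative to the time she has to wait for a counterparty. In liquid markets both are small, and the outcome is decided by their relative size.

Much of the literature lets a dealer choose her quotes \cite{HS,AS}. Other studies consider a small trader who faces exogenous bid and ask prices \cite{KS,GP}. In this second strand, K\"uhn and Muhle-Karbe \cite{KM} obtain explicit results for general preferences and non-Markovian dynamics. They take a relative half-spread $\eps_t=\eps\cE_t$ and arrival rates $\eps^{-\vt}\lambda_1$ and $\eps^{-\vt}\lambda_2$ for sell and buy orders. With $\sigma$ the volatility and $\ARA(x_0)$ the absolute risk aversion at the initial wealth, their Theorem 3.1 shows that it is asymptotically optimal to alternate between the monetary positions
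\begin{equation}\label{myopic}
\ob=\frac{2\eps^{1-\vt}\cE\lambda_2}{\ARA(x_0)\sigma^2},\qquad
\ub=-\frac{2\eps^{1-\vt}\cE\lambda_1}{\ARA(x_0)\sigma^2},
\end{equation}
and it computes the resulting gain, which is of order $\eps^{2-2\vt}$. The theorem requires $\vt\in(0,1)$. Wealth then stays near $x_0$, and the problem is quadratic at the leading order.

The present study removes the restriction $\vt<1$. We are not aware of earlier asymptotic results for this model with $\vt\ge1$. The basic quantities are
\begin{equation}\label{K}
\mu=\frac{2\cE\sqrt{\lambda_1\lambda_2}}{\sigma},\qquad K=\frac12\int_0^T\mu_t^2\,dt.
\end{equation}
For $\vt=1$, the opportunity to post limit orders is asymptotically worth exactly as much as an additional frictionless asset with Sharpe ratio $\mu$, driven by a \emph{new, independent} Brownian motion. This holds under the assumptions of \cite{KM}, and even without their continuity assumption on $\sigma,\lambda_1,\lambda_2$. The myopic targets \eqref{myopic} are in general no longer optimal, because the investor hedges her future revenues.

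For $\vt>1$, under the same assumptions, the certainty equivalent $\CE^\eps$ grows like $s=\min\{\eps^{2-2\vt},\eps^{-\vt}\}$. A second transition thus occurs at $\vt=2$. There the spread is proportional to the volatility per trade, which is the relation observed empirically in \cite{Wy}. We find the leading term when the coefficients are smooth functions of time, of a diffusion $Z$ driven by the price noise, and of factors $Y$ with nondegenerate noise of their own. For $\vt\ge2$ we require that $Z$ is absent. With constant absolute risk aversion $\gamma$, the results read
\begin{equation}\label{table}
\lim_{\eps\to0}\frac{\gamma(\CE^\eps-x_0)}{s}=
\begin{cases}
E[K],&0<\vt<1,\\
\min_Q\{E_Q[K]+H(Q|P)\},&\vt=1,\\
E\int_0^T\inf_y(2\cE^2\lambda_1\lambda_2/\sigma^2)\,dt,&1<\vt<2,\\
\int_0^T\inf_y\rho(2\cE^2/\sigma^2,\lambda_1,\lambda_2)\,dt,&\vt=2,\\
\int_0^T\inf_y\min\{\lambda_1,\lambda_2\}\,dt,&\vt>2.
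\end{cases}
\end{equation}
Here $Q$ runs through the martingale measures of the mid price, $H$ is relative entropy, $y$ runs through the values of $Y$, and $\rho$ is defined by \eqref{rho} below. The first line is an averaged form of the result of \cite{KM}. In the third, risk that can be hedged is averaged, while the remaining risk is evaluated at its worst case. In the last, only the slower side of the order flow matters.

Our upper bounds use the shadow price of \cite{KM}, which builds on \cite{KS}. That a rapidly fluctuating Sharpe ratio acts through its root mean square is known for frictionless Markov models \cite{FSZ,FHS}; see also \cite{BDG} on utility maximization under weak convergence. At $\vt=1$ we combine stable convergence in the manner of \cite{Ja}, a probabilistic version of two-scale limits \cite{Al}, and the duality of \cite{Sch}. The second line of \eqref{table} is an entropic price as in \cite{six}. For $\vt>1$, our change of the arrival rates follows the large deviation theory of Markov chains \cite{DV}. Exploding certainty equivalents also occur in high-frequency trading of fractional Brownian motion \cite{Do}, where they are computed by Gaussian methods.

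Like the main theorem of \cite{KM}, our results disregard price impact and partial execution, so they are an optimistic benchmark. For $\vt>1$ and coefficients outside our factor class, we determine the order of the certainty equivalent but not its leading term.

Section 2 describes the model. The main results are stated in Section 3 and proved in Section 4. Section 5 specializes them to exponential utility.

\section{Model}

\subsection{Limit Order Market}

Fix a filtered probability space $(\Omega,\mathcal F_T,(\mathcal F_t)_{t\in[0,T]},P)$ satisfying the usual conditions, with a Brownian motion $W$. The safe asset equals one. The mid price $S>0$ satisfies $dS=S\,dR$ with $R=\int\sigma\,dW$. The bid and ask prices are $(1\mp\eps_t)S_t$, where $\eps_t=\eps\cE_t$. For a fixed $\vt>0$, put
\[
n=\eps^{-\vt},\qquad q=\eps n,\qquad s=\min\{q^2,n\}.
\]
Sell and buy orders of other traders arrive at the jumps of counting processes $N^1$ and $N^2$. These have intensities $n\lambda_1$ and $n\lambda_2$ and no common jumps. As in \cite{KM}, the counting processes depend on $\eps$, while the filtration, $W$, and the coefficients $\bc=(\sigma,\cE,\lambda_1,\lambda_2)$ do not.

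We call a continuous semimartingale \emph{regular} if its drift and quadratic variation are absolutely continuous with bounded rates.

\begin{assumption}\label{A1}
The processes $\sigma,\cE,\lambda_1,\lambda_2$ are positive, predictable, bounded, and bounded away from zero. The process $\cE$ is regular.
\end{assumption}

A strategy consists of four predictable processes. The cumulative market orders $M^B,M^S$ start at zero, are nondecreasing, and may have left and right jumps. The sizes of the limit orders at the bid and ask are $L^B,L^S\ge0$. The investor holds
\[
\varphi_t=M^B_t-M^S_t+\int_0^{t-}L^B\,dN^1-\int_0^{t-}L^S\,dN^2
\]
shares, worth $z=\varphi S$ at the mid price. Limit orders earn the half-spread and market orders pay it. After integration by parts, the self-financing condition of \cite[Definition 2.1]{KM} gives the terminal liquidation wealth
\begin{equation}\label{wealth}
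X=x_0+\int_0^Tz\,dR+\int_0^T\eps_tS_t\,(L^BdN^1+L^SdN^2-dM^B-dM^S)-\eps_T|z_T|.
\end{equation}
A strategy is \emph{admissible} if $z$ is bounded. In contrast to \cite{KM}, the bound may depend on $\eps$.

Let $J$ be the right-continuous process that starts at $1$, is set to $-1$ at the jumps of $N^1$ and to $1$ at those of $N^2$, and is constant otherwise. We call its jumps \emph{switches} and define
\[
A^1=\{J_-=-1\},\qquad A^2=\{J_-=1\},\qquad
\xi=\sqrt{\lambda_2/\lambda_1}\,1_{A^1}-\sqrt{\lambda_1/\lambda_2}\,1_{A^2},\qquad
B^\eps=\int\xi\,dW.
\]

\subsection{Preferences}

\begin{assumption}\label{A2}
The utility function $U\in C^2(\mathbb R)$ has $U'>0$, and $\ARA=-U''/U'$ takes values in an interval $[\gamma_1,\gamma_2]\subset(0,\infty)$.
\end{assumption}

Let $V^\eps$ be the supremum of $E[U(X)]$ over all admissible strategies, and $\CE^\eps=U^{-1}(V^\eps)$. Assumption \ref{A2} implies $U(\infty)<\infty$. After an affine transformation, which does not affect $\CE^\eps$, we may assume $U(\infty)=0$ and $U(x_0)=-1$. Define
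\[
\Phi(x)=-\log(-U(x_0+x)),\qquad \Psi=\Phi^{-1}.
\]
From $U'(x)=\int_x^\infty\ARA\cdot U'$ we get $\gamma_1\le\Phi'\le\gamma_2$. Moreover, $\Phi(0)=\Psi(0)=0$.

\section{Main Results}

Our policies are built as follows. At \emph{update times} $0=\tau_0\le\tau_1\le\dots$, the investor chooses $\mathcal F_{\tau_j}$-measurable monetary targets $\ob_j,\ub_j$. During $(\tau_j,\tau_{j+1}]$ she holds $\ob_j/S_{\tau_j}$ shares on $A^1$ and $\ub_j/S_{\tau_j}$ shares on $A^2$. Updates are made by market orders. Switches are made by limit orders if $\ob_j\ge\ub_j$, and by market orders otherwise. We call this a \emph{two-level policy}.

To describe the limit for $\vt=1$, let $\bar P$ be the product of $P$ and Wiener measure on $\Omega\times C[0,T]$. Denote the second coordinate by $B$, and use the usual augmentation of the product filtration. In the \emph{limit market}, one can trade $W$ (equivalently, $S$) and $D=B+\int\mu\,dt$ without friction. Its value is
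\begin{equation}\label{V0}
V^0=\sup_{h,\pi}\bar E[U(X^{h,\pi})],\qquad X^{h,\pi}=x_0+\int_0^Th\,dW+\int_0^T\pi\,dD,
\end{equation}
where $h,\pi$ are bounded and predictable. Such pairs correspond one-to-one to bounded predictable targets through
\begin{equation}\label{targets}
\sigma\ob=h+\pi\sqrt{\lambda_2/\lambda_1},\qquad \sigma\ub=h-\pi\sqrt{\lambda_1/\lambda_2}.
\end{equation}

A \emph{test variable} is a bounded measurable function of $(\omega,B)$ that is continuous in $B$. A target is \emph{elementary} if it is a finite sum $\sum_jF_j1_{(t_j,t_{j+1}]}$, with deterministic times $t_j$ and $\mathcal F_{t_j}\otimes\sigma(B_t:t\le t_j)$-measurable test variables $F_j$. A superscript $\eps$ on a function of $(\omega,B)$ means that $B^\eps$ is substituted for $B$. We \emph{implement} elementary targets by the two-level policy that uses $q\ob^\eps_{\tau+}$ and $q\ub^\eps_{\tau+}$ at an update time $\tau$. Its update times are the $t_j$ and the times of the successive moves of $\log S$ by $n^{-1/4}$.

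\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\eps\to0$.
\begin{enumerate}
\item[(i)] If $0<\vt<1$, then $\CE^\eps=x_0+q^2E[K]/\ARA(x_0)+o(q^2)$.
\item[(ii)] If $\vt=1$, then $V^\eps\to V^0$. The supremum in \eqref{V0} can be restricted to pairs with elementary targets. For each such pair, the expected utility of the implementation converges to $\bar E[U(X^{h,\pi})]$.
\end{enumerate}
\end{theorem}

For the leading term when $\vt>1$, we use more structure. A function is called \emph{smooth} if it is bounded and has bounded derivatives of all orders.

\begin{assumption}\label{A3}
We have $\bc_t=c(t,Z_t,Y_t)$, where $c$ is smooth with values in a compact subset of $(0,\infty)^4$, $Z_0$ and $Y_0$ are deterministic, and:
\begin{enumerate}
\item[(i)] $dZ=b^Z(t,Z)\,dt+\sigma^Z(t,Z)\,dW$ with smooth coefficients.
\item[(ii)] $Y$ is regular and $\sigma^Y=d\langle Y,W\rangle/dt$ is bounded and regular. The martingale part $Y^\perp$ of $Y-\int\sigma^YdW$ has a uniformly positive definite covariance rate $\Sigma$.
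\end{enumerate}
Each factor may be multidimensional or absent. If $\vt\ge2$, then $Z$ is absent.
\end{assumption}

This covers smooth deterministic coefficients and stochastic volatility models with smooth coefficients and imperfect correlation. For $\vt<2$ it also covers smooth local volatility models.

Given numbers $\chi,\lambda_1,\lambda_2>0$, define $k_1,k_2>0$ and $\rho=\rho(\chi,\lambda_1,\lambda_2)>0$ by
\begin{equation}\label{rho}
k_1+\chi k_1^2=\lambda_2-\rho,\qquad k_2+\chi k_2^2=\lambda_1-\rho,\qquad k_1k_2\,e^{2\chi(k_1+k_2)}=\lambda_1\lambda_2.
\end{equation}
For $\rho\in[0,\lambda_1\wedge\lambda_2)$, the first two equations determine $k_1,k_2$. The left side of the third then has a negative derivative in $\rho$. It exceeds $\lambda_1\lambda_2$ at $\rho=0$ and tends to zero at the other endpoint. So there is exactly one solution, and it is infinitely differentiable in the parameters. Moreover, $\rho\to\lambda_1\wedge\lambda_2$ as $\chi\to\infty$, locally uniformly in $\lambda_1,\lambda_2$. Otherwise both $k_i$ would be at least of order $\chi^{-1/2}$, contradicting the third equation.

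With $\chi=2\cE^2/\sigma^2$, put
\[
r(\bc)=\begin{cases}\chi\lambda_1\lambda_2,&1<\vt<2,\\ \rho(\chi,\lambda_1,\lambda_2),&\vt=2,\\ \lambda_1\wedge\lambda_2,&\vt>2,\end{cases}
\qquad r_*(t,\cdot)=\inf_yr(c(t,\cdot,y)),\qquad K_*=\int_0^Tr_*(t,Z_t)\,dt.
\]

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\vt>1$.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that $s/C\le\CE^\eps-x_0\le Cs$ for all small $\eps$.
\item[(ii)] Let Assumption \ref{A3} hold as well, and let $v_\eps$ be the unique solution of $E[\Psi(v_\eps-sK_*)]=0$. Then
\[
\CE^\eps=x_0+\Psi(v_\eps)+o(s),\qquad\eps\to0.
\]
\end{enumerate}
\end{theorem}

If $Z$ is absent, then $K_*$ is deterministic and (ii) says that
\[
U(\infty)-V^\eps=\exp\big(-(K_*+o(1))s\big).
\]
The rate $K_*$ is then the same for all utilities satisfying Assumption \ref{A2}. For every $\eta>0$, the proof of (ii) constructs policies whose certainty equivalents are within $\eta s$ of the optimum for small $\eps$.

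\section{Proofs}

We first control the cost of updating a two-level policy and average out the fast process $\xi$. We then recall the shadow market, which yields the upper bounds, and finally prove the two theorems. Throughout, $\eps$ is small. Constants $C,C_p$ do not depend on $\eps$ and may change from line to line. Bounds $O(\cdot)$ for processes are uniform in $(\omega,t)$ unless a norm is specified.

\subsection{Approximation Results}

\begin{lemma}\label{cross}
Let $H$ be a regular vector process and $\delta\in(0,1]$. Put $\tau_0=0$ and $\tau_{j+1}=\inf\{t\in(\tau_j,T]:|H_t-H_{\tau_j}|\ge\delta\}$. The number $M$ of finite $\tau_j$ satisfies $E[e^{pM}]\le\exp(C_p/\delta^2)$ for every $p>0$, with $C_p$ independent of $\delta$. For $p\le1$ one can take $C_p=pC_1$.
\end{lemma}

\begin{proof}
Doob's inequality gives $P(\tau_{j+1}-\tau_j\le t\,|\,\mathcal F_{\tau_j})\le Ct/\delta^2$ on $\{\tau_j<\infty\}$. With $\alpha=Ce^{p+1}/\delta^2$, it follows that $E[e^{-\alpha(\tau_{j+1}-\tau_j)}|\mathcal F_{\tau_j}]\le e^{-p-1}$. Hence $P(M>j)=P(\tau_j\le T)\le e^{\alpha T-(p+1)j}$, and summation gives $E[e^{pM}]\le2e^{p+\alpha T}$. The last claim is Jensen's inequality.
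\end{proof}

Consider a two-level policy with $M$ updates, between which $\log S$ moves by at most $2$. On $(\tau_j,\tau_{j+1}]$ write $z_1=\ob_jS/S_{\tau_j}$ and $z_2=\ub_jS/S_{\tau_j}$. By \eqref{wealth}, each switch contributes $\eps_t(z_1-z_2)$, whichever order type is used. So if the targets are bounded by $\beta$,
\begin{equation}\label{gains}
|X-x_0-G_T|\le C\eps\beta M,\qquad
G=\int(z_11_{A^1}+z_21_{A^2})\,dR+\int\eps_t(z_1-z_2)(1_{A^1}dN^2+1_{A^2}dN^1).
\end{equation}
We call $G$ the \emph{gains} of the policy. We also record two identities, which are checked separately on $A^1$ and $A^2$:
\begin{equation}\label{ident}
\xi^2=1+\frac{\lambda_2-\lambda_1}{\sqrt{\lambda_1\lambda_2}}\,\xi,\qquad
\frac{\lambda_1+\lambda_2}{\sqrt{\lambda_1\lambda_2}}(\lambda_21_{A^1}+\lambda_11_{A^2})=2\sqrt{\lambda_1\lambda_2}+(\lambda_2-\lambda_1)\xi.
\end{equation}

\begin{lemma}\label{avg}
Let $g\in L^2(P\otimes dt)$ be independent of $\eps$. As $\eps\to0$:
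\begin{enumerate}
\item[(i)] $\int_0^Tg\xi\,dt\to0$ in $L^2$.
\item[(ii)] $E\int_0^TH^\eps g\xi\,dt\to0$ for any semimartingales $H^\eps$ whose initial values, martingale parts, and total variations of the drift are bounded in $L^2$.
\item[(iii)] $E[F^\eps]\to\bar E[F]$ for every measurable $F(\omega,B)$ that is continuous in $B$ and dominated by an integrable function of $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $dJ=2(1_{A^1}dN^2-1_{A^2}dN^1)$. Thus $J-2n\int\sqrt{\lambda_1\lambda_2}\,\xi\,dt$ is a martingale with variance $O(n)$. Since $|J|=1$, the claim holds for $g=\zeta\sqrt{\lambda_1\lambda_2}\,1_{(u,t]}$ with any bounded random variable $\zeta$. These processes span a dense subspace, and $\xi$ is uniformly bounded.

(ii) Freezing $H^\eps$ at the left endpoints of a grid of mesh $\delta$ causes an error of at most $C\sqrt\delta$ in $L^2(P\otimes dt)$. For the frozen process, apply (i) on each grid interval.

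(iii) Let $m$ be a bounded martingale and $f$ a deterministic step function. Put
\[
g=d\langle m,W\rangle/dt\in L^2(P\otimes dt),\qquad e_t=\exp\Big(i\int_0^tf\,dB+\frac12\int_0^tf^2du\Big).
\]
It\^o's formula and \eqref{ident} show that
\begin{equation}\label{me}
me^\eps\text{ has drift rate }e^\eps\hat g\xi,\qquad d\langle me^\eps,W\rangle=e^\eps(g+im_-f\xi)\,dt,
\end{equation}
where $\hat g=ifg-\frac12m_-f^2(\lambda_2-\lambda_1)/\sqrt{\lambda_1\lambda_2}$ does not depend on $\eps$. By (ii), $E[m_Te^\eps_T]\to E[m_T]$. The laws of $B^\eps$ are tight because $\xi$ is bounded. Hence $B^\eps$ converges stably in $C[0,T]$ to a Brownian motion independent of $\mathcal F_T$. This gives (iii) for bounded $F$ (see \cite{JM}), and the general case follows by truncation.
\end{proof}

\subsection{The Frictionless Shadow Market}

The shadow price of \cite{KM} is $\wt S=(1+\eps_tJ)S$. It satisfies $d\wt S=S\,d\wt R$ with
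\begin{equation}\label{Rt}
d\wt R=(1+\eps_tJ_-)\,dR+\eps_t\,dJ+\eps J_-(d\cE+d\langle\cE,R\rangle).
\end{equation}
Limit orders are executed exactly at $\wt S$. Market orders and the final liquidation are executed at prices no better than $\wt S$. Integration by parts therefore gives, as in \cite[Section 4.3]{KM},
\begin{equation}\label{shadow}
X\le x_0+\wt G_T,\qquad\wt G=\int z\,d\wt R,
\end{equation}
for every admissible strategy.

The drift rate of $\wt R$ is $q\sigma\mu\xi+O(\eps)$, and $d\langle\wt R,W\rangle/dt=\sigma+O(\eps)$. For $\vt\le1$, let $w$ be the quotient of these two rates and define $Q^\eps$ by the density process
\begin{equation}\label{Q0}
\Lambda=\exp\Big(-\int w\,dW-\frac12\int w^2dt\Big),\qquad w=q\mu\xi+O(\eps).
\end{equation}
Then $\wt G$ is a $Q^\eps$-martingale for every bounded $z$.

Let $\wt U(y)=\sup_x(U(x)-xy)$. This function is continuous on $[0,\infty)$, and $y\wt U''(y)=1/\ARA(x)$ at $y=U'(x)$. In particular, $\wt U(y)$ is of exact order $y\log y$ as $y\to\infty$. Since $U$ has reasonable asymptotic elasticity, \cite[Theorem 2.2]{Sch} yields the following.

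\medskip\noindent\textbf{Duality.} \emph{Suppose a continuous semimartingale price process has an equivalent local martingale measure of finite entropy. Then the supremum of expected utility over wealth processes that start at $x_0$ and are bounded from below equals the minimum of the expectation of $\wt U(\zeta)+x_0\zeta$. Here $\zeta$ runs through the positive multiples of densities of absolutely continuous local martingale measures.}\medskip

In the limit market, this supremum is at most $V^0$. Indeed, by Fatou's lemma we may stop when $\int(h^2+\pi^2)dt$ reaches a large level. The truncations of the stopped integrands then have wealths with uniformly bounded exponential moments, so their expected utilities converge. Thus there is a multiple $\zeta^*$ of a local martingale measure density for $(W,D)$ with
\begin{equation}\label{dual}
\bar E[\wt U(\zeta^*)+x_0\zeta^*]\le V^0,\qquad\bar E[\zeta^*\log^+\zeta^*]<\infty.
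\end{equation}

\subsection{Proof of Theorem \ref{T1}}

\emph{Step 1: lower bounds.} Let $\vt\le1$, and implement elementary targets with associated pair $(h,\pi)$. Put $\delta=n^{-1/4}$. By \eqref{targets}, the position satisfies $\sigma z=q(h^\eps+\pi^\eps\xi)+O(q\delta)$. By \eqref{ident}, the compensator of the jump part of $G$ has rate
\[
q^2\pi^\eps\big(\mu+\cE(\lambda_2-\lambda_1)\xi/\sigma\big)+O(q^2\delta).
\]
On each interval $(t_j,t_{j+1}]$, both $h^\eps$ and $\pi^\eps$ are finite sums of terms $F^\eps g_t$, where $F$ is a test variable and $g$ is bounded, predictable, and independent of $\eps$. So Lemma \ref{avg}(i) applies to the term containing $\xi$. The compensated jump part has variance $O(q^2\eps^2n)=o(q^2)$. By Lemma \ref{cross}, the error in \eqref{gains} is $O(\eps q\sqrt n)=o(q^2)$ in $L^2$. Therefore
\begin{equation}\label{expand}
X-x_0=q\int_0^T(h^\eps dW+\pi^\eps dB^\eps)+q^2\int_0^T\pi^\eps\mu\,dt+q\,\Xi_1+q^2\,\Xi_2,
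\end{equation}
where $\Xi_1,\Xi_2\to0$ in $L^2$ and $E[\Xi_1]=0$.

Every exponential moment of $|X-x_0|/q$ is bounded as $\eps\to0$. Indeed, $(X-x_0)/q$ is a Brownian integral with uniformly bounded integrand plus $O(\eps(N^1_T+N^2_T+M))$. We can apply Lemma \ref{cross} to $M$, and $E[e^{p\eps N^i_T}]\le\exp(Cn(e^{p\eps}-1))\le C_p$.

Let $\vt=1$. Approximate the above processes $g$ in $L^2(P\otimes dt)$ by bounded predictable step processes. This changes the integrals in \eqref{expand} by an amount that is small in $L^2$, uniformly in $\eps$, and turns them into continuous functions of $B^\eps$. By Lemma \ref{avg}(iii), $X$ converges in law to $X^{h,\pi}$. The exponential moments give $E[U(X)]\to\bar E[U(X^{h,\pi})]$. Any bounded predictable target is an $L^2$-limit of uniformly bounded elementary ones, and $\bar E[U(X^{h,\pi})]$ is continuous along such sequences. This proves (ii), except for the inequality $\limsup V^\eps\le V^0$.

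Let $\vt<1$, and take targets that do not depend on $B$. Taylor's formula, \eqref{expand}, \eqref{ident}, and Lemma \ref{avg}(i) give
\[
E[U(X)]=U(x_0)+q^2U'(x_0)\,E\int_0^T\Big(\pi\mu-\tfrac12\ARA(x_0)(h^2+\pi^2)\Big)dt+o(q^2).
\]
Letting $(h,\pi)$ approach $(0,\mu/\ARA(x_0))$ yields the lower bound in (i).

\medskip\emph{Step 2: upper bound for $\vt<1$.} Put $y=U'(x_0)$. By \eqref{shadow} and \eqref{Q0}, $V^\eps\le E[\wt U(y\Lambda_T)]+x_0y$. The variables $(\Lambda_T-1)/q$ and $1/\Lambda_T$ are bounded in every $L^p$. Also, by \eqref{ident} and Lemma \ref{avg}(i),
\[
E[(\Lambda_T-1)^2]=E\int_0^T\Lambda^2w^2dt=2q^2E[K]+o(q^2).
\]
Between $y$ and $y\Lambda_T$ we have $\wt U''\le C(1+1/\Lambda_T)$. Taylor's formula thus gives
\[
V^\eps\le U(x_0)+q^2U'(x_0)E[K]/\ARA(x_0)+o(q^2),
\]
which proves (i).

\medskip\emph{Step 3: a priori estimates for $\vt=1$.} Choose a sequence $\eps\to0$ and admissible strategies along which $E[U(X)]\to\limsup V^\eps$ and $E[U(X)]\ge U(x_0)$. By \eqref{shadow}, $E[e^{-\Phi(\wt G_T)}]\le1$, and so $E[\exp(\gamma_1\wt G_T^-)]\le2$. Since $w$ is uniformly bounded, every stopping time $\tau\le T$ satisfies
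\[
\wt G_\tau^-\le E_{Q^\eps}[\wt G_T^-|\mathcal F_\tau]\le C\,E[(\wt G_T^-)^2|\mathcal F_\tau]^{1/2}.
\]
The function $x\mapsto\cosh\sqrt x$ is convex. Hence, for some $c_0>0$,
\begin{equation}\label{neg}
E[\exp(c_0\wt G_\tau^-)]\le C\quad\text{for all such }\tau.
\end{equation}
Next, $E_{Q^\eps}|\wt G_T|=2E_{Q^\eps}[\wt G_T^-]\le C$. Burkholder's weak type inequality \cite{Bu} gives $Q^\eps([\wt G]_T\ge x^2)\le 3E_{Q^\eps}|\wt G_T|/x$. We have $[\wt G]_T\ge\frac12\int_0^T\sigma^2z^2dt$ and $E_{Q^\eps}[\Lambda_T^{-2}]\le C$. By the Cauchy--Schwarz inequality, for $k\ge1$,
\begin{equation}\label{tight}
P(\Omega_k)\le Ck^{-1/4},\qquad\Omega_k=\Big\{\int_0^T\sigma^2z^2dt\ge k\Big\}.
\end{equation}

\emph{Step 4: the limit of the stopped strategies.} Fix $k$. Let $\tau$ be the first time at which $\int\sigma^2z^2dt$ reaches $k$, capped at $T$. Put
\[
\phi=\sigma z1_{[0,\tau]},\qquad\Gamma=\int\phi\,(dW+\mu\xi\,dt).
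\]
By \eqref{Rt}, the process $\wt R-\int\sigma(dW+\mu\xi\,dt)$ has drift rate and predictable quadratic variation rate $O(\eps)$. So $\wt G_\tau-\Gamma_T\to0$ in $L^2$. Let $\Lim$ denote the limit along a fixed free ultrafilter on our sequence. We claim that there is $\bar\Gamma\in L^2(\bar P)$ with $\bar E|\zeta^*\bar\Gamma|<\infty$ and
\begin{equation}\label{weak}
\bar E[\zeta^*\bar\Gamma]=0,\qquad\Lim E[\zeta^\eps\Gamma_T]=\bar E[\zeta\bar\Gamma]\quad\text{for all test variables }\zeta.
\end{equation}

Consider finite sums $H$ of processes $g_t(\omega)F(t,B)$. Here $g\in L^2(P\otimes dt)$ is predictable, and $F$ is bounded, measurable, nonanticipative, and continuous in $B$. These sums are dense among the predictable processes in $L^2(\bar P\otimes dt)$. Since $\int_0^T\phi^2dt\le k$, Lemma \ref{avg}(iii) gives
\begin{equation}\label{H1}
\Big|\Lim E\int_0^T\phi H^\eps dt\Big|+\Big|\Lim E\int_0^T\phi\xi H^\eps dt\Big|\le C\sqrt k\,\bar E\Big[\Big(\int_0^T|H|^2dt\Big)^{1/2}\Big].
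\end{equation}
By the Riesz theorem, the two limits equal $\bar E\int_0^ThH\,dt$ and $\bar E\int_0^T\pi H\,dt$ for some predictable $h,\pi\in L^2(\bar P\otimes dt)$. Set $\bar\Gamma=\int_0^Th\,dW+\int_0^T\pi\,dD$.

The bound \eqref{H1} for these two functionals extends to all square integrable predictable $H$. Apply it to $1_Ah1_{(\tau',T]}$ and $1_A\pi1_{(\tau',T]}$, where $\tau'$ is a stopping time of the limit market and $A\in\bar{\mathcal F}_{\tau'}$. With the Cauchy--Schwarz inequality, this gives
\[
\bar E\Big[\int_{\tau'}^T(h^2+\pi^2)dt\,\Big|\,\bar{\mathcal F}_{\tau'}\Big]\le Ck.
\]
By the energy and John--Nirenberg inequalities \cite[Chapter 2]{Ka}, the maximum of $|\int h\,dW+\int\pi\,dD|$ has a finite exponential moment of some positive order. By the entropy bound in \eqref{dual}, its product with $\zeta^*$ is integrable. The integral is therefore a true martingale under the measure associated with $\zeta^*$, and $\bar E[\zeta^*\bar\Gamma]=0$.

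Both sides of the second identity in \eqref{weak} are continuous in $\zeta$ for the $L^2(\bar P)$-norm, since $E|\zeta^\eps|^2\to\bar E|\zeta|^2$. So it suffices to check it for the total family $\zeta=m_Te_T$ from the proof of Lemma \ref{avg}. The product rule and \eqref{me} give
\[
E[\zeta^\eps\Gamma_T]=E\int_0^Te^\eps\big(\phi g+\phi\xi m_-(\mu+if)\big)dt+E\int_0^Te^\eps\Gamma\hat g\xi\,dt.
\]
The last term tends to zero by Lemma \ref{avg}(ii), applied to $e^\eps\Gamma$. The first has the limit $\bar E\int_0^Te\,(hg+\pi m_-(\mu+if))\,dt$. By the product rule in the limit market, this equals $\bar E[\zeta\bar\Gamma]$. This proves \eqref{weak}.

\medskip\emph{Step 5: conclusion.} Let $\zeta\ge0$ be a test variable. We have $U<0$, $\wt U(y)+x_0y\ge-1$, and $\tau=T$ outside $\Omega_k$. Hence
\begin{align*}
E[U(X)]&\le E\big[(\wt U(\zeta^\eps)+x_0\zeta^\eps+\zeta^\eps\wt G_\tau)1_{\Omega_k^c}\big]\\
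&\le E\big[\wt U(\zeta^\eps)+x_0\zeta^\eps+\zeta^\eps\wt G_\tau\big]+P(\Omega_k)+E[\zeta^\eps\wt G_\tau^-1_{\Omega_k}].
\end{align*}
For $l\ge1$ and $\eta>0$, put $\Theta(y)=(y-l)^+\log^+(y/\eta)$. Young's inequality gives $yx\le lx+(\Theta(y)+\eta e^{c_0x})/c_0$ for $x,y\ge0$. Combining this with \eqref{neg}, \eqref{tight}, \eqref{weak}, and Lemma \ref{avg}(iii), we obtain
\[
\limsup V^\eps\le\bar E\big[\wt U(\zeta)+x_0\zeta+\zeta\bar\Gamma+\Theta(\zeta)/c_0\big]+Clk^{-1/8}+C\eta,
\]
where $C$ does not depend on $\zeta,k,l,\eta$. By bounded approximation, this holds for all bounded measurable $\zeta\ge0$. By dominated convergence, it holds for $\zeta^*$. Now \eqref{dual} and \eqref{weak} give
\[
\limsup V^\eps\le V^0+\bar E[\Theta(\zeta^*)]/c_0+Clk^{-1/8}+C\eta.
\]
Let $k\to\infty$, then $l\to\infty$, and then $\eta\to0$.\qed

\subsection{Proof of Theorem \ref{T2}: Lower Bounds}

Now $\vt>1$, so $s\to\infty$. Since $\Phi$ and $\Psi$ are Lipschitz and vanish at zero, it suffices to show that $\Phi(\CE^\eps-x_0)=-\log(-V^\eps)$ has exact order $s$ in case (i), and equals $v_\eps+o(s)$ in case (ii).

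Call a family of random variables $\Xi$ \emph{negligible} if $\log E[e^{p|\Xi|}]=o(s)$ for every $p>0$. Sums and multiples of negligible families are negligible. We first treat (ii), and fix $\eta>0$.

\medskip\emph{Step 1: a basic policy.} We choose targets $a,-b$ and a corrector $f$, all functions of $\bc$. Put
\begin{equation}\label{ab}
a=\frac sq\,\frac{\chi k_1}{\cE},\qquad b=\frac sq\,\frac{\chi k_2}{\cE},\qquad\text{so that}\quad\eps\cE(a+b)=\frac sn\chi(k_1+k_2).
\end{equation}
The remaining quantities depend on the regime.
\begin{itemize}
\item For $\vt<2$, take $\chi=2\cE^2/\sigma^2$, $k_1=\lambda_2$, $k_2=\lambda_1$, and $f=0$.
\item For $\vt=2$, take the same $\chi$, take $k_1,k_2$ from \eqref{rho}, and put $f=\log(k_1/\lambda_2)+\chi(k_1+k_2)$.
\item For $\vt>2$, proceed as for $\vt=2$, but with a constant $\chi$ so large that $\rho\ge\lambda_1\wedge\lambda_2-\eta/2$ on the range of the coefficients.
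\end{itemize}
In all cases,
\begin{equation}\label{size}
a^2+b^2\le Cs,\qquad\eps(a+b)+|f|\le Cs/n\le C.
\end{equation}
Consider the two expressions
\begin{equation}\label{rates}
n\lambda_2\big(1-e^{f-\eps\cE(a+b)}\big)-\tfrac12\sigma^2a^2,\qquad
n\lambda_1\big(1-e^{-f-\eps\cE(a+b)}\big)-\tfrac12\sigma^2b^2.
\end{equation}
For $\vt<2$, both equal $s\chi\lambda_1\lambda_2+O(s^2/n)$. For $\vt=2$, they equal $n(\lambda_2-k_1-\chi k_1^2)=n\rho$ and $n(\lambda_1-k_2-\chi k_2^2)=n\rho$. For $\vt>2$, they equal $n(\lambda_2-k_1)-O(\eps^{-2})$ and $n(\lambda_1-k_2)-O(\eps^{-2})$. So both are always at least $s(r(\bc)-\eta/2-o(1))$.

Use the two-level policy with targets $a(\bc_{\tau_j})$ and $-b(\bc_{\tau_j})$, where the $\tau_j$ are the times of the successive moves of the regular process $(\bc,\log S)$ by $\delta$. Let $G$ be its gains and $M$ its number of updates. Freeze $f$ at the same times, and put $I=\frac12\int f\,dJ$. Telescoping between updates gives $|I_T|\le CM$.

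On $A^1$ and $A^2$, the relative drift rate of $e^{I-G}$ is minus the first and minus the second expression in \eqref{rates}, respectively. Here $a,b,f$ are frozen, the coefficients take their current values, and $\sigma,\cE$ are multiplied by $S_t/S_{\tau_j}$. By \eqref{size}, these changes affect \eqref{rates} by $O(\delta s)$. Fix a sufficiently small $\delta$, independent of $\eps$. Then $\exp(I-G+s\int(r(\bc)-\eta)dt)$ is a supermartingale for small $\eps$. Since $\int_0^Tr(\bc)dt\ge K_*$,
\begin{equation}\label{super}
E[e^{-\Gamma}]\le1,\qquad\Gamma:=G_T-I_T-sK_*+\eta sT.
\end{equation}
By Lemma \ref{cross}, $M$ and $I_T$ are negligible. By \eqref{size}, the continuous part of $G$ has variance rate $O(s)$, and its jumps have size $O(s/n)$ and intensity $O(n)$. Hence
\begin{equation}\label{mom}
E\big[e^{p|G_t-G_u|}\,\big|\,\mathcal F_u\big]\le2e^{C_ps(t-u)},\qquad u\le t,\ p>0.
\end{equation}

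\emph{Step 2: adjusting to the utility.} Put $l=\lceil s^{2/3}\rceil$, $t_i=iT/l$, and
\[
\psi(x)=\frac x{\gamma_2}+\Big(\frac1{\gamma_1}-\frac1{\gamma_2}\Big)\frac{x+\sqrt{x^2+l^2}}2.
\]
Then $\psi(0)\le Cl$, $0<\psi'\le C$, and $0\le\psi''\le C/l$. Since $\psi(x)\ge\max\{x/\gamma_1,x/\gamma_2\}$, we also have
\begin{equation}\label{psi}
\Psi(v+x)\le\Psi(v)+\psi(x),\qquad v,x\in\mathbb R.
\end{equation}
Multiply the holdings of the basic policy by $\psi'(G_{t_i})$ on $(t_i,t_{i+1}]$. The result is a two-level policy with at most $M+l$ updates. With $\Delta_i=G_{t_{i+1}}-G_{t_i}$, its terminal gains are
\[
\sum_i\psi'(G_{t_i})\Delta_i\ge\psi(G_T)-Cl-C\sum_i\min\{\Delta_i^2/l,|\Delta_i|\}.
\]
Let $x_p=C_{p+1}sT/l$, with the constant from \eqref{mom}. Distinguishing whether $|\Delta_i|\le x_p$ gives
\[
E\big[e^{p\min\{\Delta_i^2/l,|\Delta_i|\}}\big|\mathcal F_{t_i}\big]\le e^{px_p^2/l}+e^{-x_p}E\big[e^{(p+1)|\Delta_i|}\big|\mathcal F_{t_i}\big]\le e^{px_p^2/l}+2.
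\]
This is bounded in $\eps$, because $s^2\le l^3$. The sum of the minima has $l=o(s)$ terms, so it is negligible. By \eqref{gains} and \eqref{size}, the wealth $X'$ of the new policy satisfies
\begin{equation}\label{X1}
X'-x_0\ge\psi(G_T)-\Xi',\qquad\Xi'\text{ negligible}.
\end{equation}

\emph{Step 3: hedging.} We construct an admissible strategy whose wealth $X''$ satisfies
\begin{equation}\label{X2}
X''-x_0\ge\Psi(v_\eps-sK_*)-\eta s-\Xi'',\qquad\Xi''\text{ negligible}.
\end{equation}
If $Z$ is absent, then $v_\eps=sK_*$ and no trading is needed. So let $\vt<2$.

The functions $x\mapsto\Psi(v_\eps-sx)/s$ are uniformly bounded and uniformly Lipschitz on a compact interval containing the range of $K_*$. Also, $r_*$ is bounded and Lipschitz. By the Arzel\`a--Ascoli theorem and mollification, there are finitely many claims $H=F(\int_0^T\tilde r(t,Z_t)dt)$, with $F$ and $\tilde r$ smooth, such that for each $\eps$ one of them is uniformly within $\eta/2$ of $\Psi(v_\eps-sK_*)/s$. This claim has $|E[H]|\le\eta/2$.

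Since the coefficients of $Z$ are smooth, $E[H|\mathcal F_t]$ is a smooth function of $(t,Z_t,\int_0^t\tilde r\,du)$. By It\^o's formula, $H=E[H]+\int_0^Tg\,dR$ with $g$ bounded and regular.

Using market orders only, hold $sg_\tau/S_\tau$ shares, where $\tau$ is the latest of the times of the successive moves of $(g,\log S)$ by $n^{-1/2}$. Let $M'$ be the number of these times. The tracking error $\int(z-sg)dR$ is a continuous martingale with quadratic variation $O(s^2/n)=o(s)$, so it is negligible. The trading costs are at most $C\eps s(1+n^{-1/2}M')$. We have $\eps sn^{-1/2}=(\eps^2n)^{3/2}\to0$. The last part of Lemma \ref{cross} therefore gives
\[
\log E[\exp(p\eps sn^{-1/2}M')]\le Cp\,\eps\sqrt n\,s=o(s).
\]
So the costs are negligible too, and \eqref{X2} follows.

\medskip\emph{Step 4: conclusion.} Add the strategies from Steps 2 and 3. By \eqref{wealth}, the resulting wealth satisfies $X-x_0\ge(X'-x_0)+(X''-x_0)$. Now \eqref{psi}, \eqref{X1}, and \eqref{X2} give
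\[
\Phi(X-x_0)\ge v_\eps+\Gamma-(T+\gamma_2)\eta s-\Xi,\qquad\Xi\text{ negligible}.
\]
For $\alpha\in(0,1)$, H\"older's inequality, \eqref{super}, and \eqref{mom} yield
\[
E[e^{-\Gamma+\Xi}]\le E[e^{-\Gamma}]^{1-\alpha}E[e^{-2\Gamma}]^{\alpha/2}E[e^{2\Xi/\alpha}]^{\alpha/2}\le e^{C\alpha s+o(s)},
\]
with $C$ independent of $\alpha$. Letting $\alpha\to0$ shows that
\[
-\log(-E[U(X)])\ge v_\eps-(T+\gamma_2)\eta s-o(s).
\]
As $\eta$ was arbitrary, this is the lower bound in (ii).

For (i), take $a=b=a_0s/q$ with a constant $a_0\in(0,1]$, take $f=0$, and update whenever $\log S$ has moved by $1$. Both expressions in \eqref{rates} are then at least $(a_0/C-Ca_0^2)s$, which is a positive multiple of $s$ for small $a_0$. So \eqref{super} holds with $\eta=0$ and a positive constant $K_0$ in place of $K_*$. Steps 2 and 4, without a hedge, give $-\log(-V^\eps)\ge sK_0-o(s)$.

\subsection{Proof of Theorem \ref{T2}: Upper Bounds}

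We again start with (ii) and fix $\eta>0$. We construct a martingale measure for $\wt R$ that changes the rate of switches and steers $Y$ towards its least favorable value.

\medskip\emph{Step 1: the measure.} Choose a scale $\nu\le n$ and positive functions $\kappa_1,\kappa_2$ of $\bc$ as follows:
\[
(\nu,\kappa_1,\kappa_2)=\begin{cases}(n,\lambda_2,\lambda_1),&\vt<2,\\(n,k_1,k_2),&\vt=2,\\(\sqrt{n/\eps},\,e^{\lambda_2/\eta},\,e^{\lambda_1/\eta}),&\vt>2.\end{cases}
\]
Here $k_1,k_2$ solve \eqref{rho} with $\chi=2\cE^2/\sigma^2$. Put $\hat\kappa=\kappa_11_{A^1}-\kappa_21_{A^2}$.

Take a measurable approximate minimizer in the definition of $r_*$ and approximate it in measure by smooth functions. This gives a smooth function $y_*$ with
\begin{equation}\label{select}
E\int_0^T\big(r(c(t,Z_t,y_*(t,Z_t)))-r_*(t,Z_t)\big)dt\le\eta.
\end{equation}
Choose numbers $m=m_\eps$ with $m/(1+\eps\sqrt n)\to\infty$ and $m/\sqrt s\to0$. This is possible for every $\vt>1$. Put
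\[
\Delta=Y-y_*(\cdot,Z),\qquad F(x)=\sqrt{1+|x|^2},\qquad u=-m\nabla F(\Delta).
\]
Terms that refer to an absent factor are omitted. Let the density process of $Q$ be the stochastic exponential of
\begin{align*}
-\int w\,dW+\int u^\top\Sigma^{-1}dY^\perp
&+\int\Big(\frac{\nu\kappa_1}{n\lambda_2}-1\Big)1_{A^1}(dN^2-n\lambda_2dt)\\
&+\int\Big(\frac{\nu\kappa_2}{n\lambda_1}-1\Big)1_{A^2}(dN^1-n\lambda_1dt).
\end{align*}
Under $Q$, the drift rates of $W$, $Y^\perp$, and $J$ are $-w$, $u$, and $2\nu\hat\kappa$. By \eqref{Rt}, the drift rate of $\wt R$ is then $-w(\sigma+O(\eps))+2\eps\cE\nu\hat\kappa+O(\eps m)$, where the $O$-terms do not involve $w$. We choose $w$ to make it zero. Since $\eps\nu\le\sqrt s$,
\begin{equation}\label{w}
w=2\eps\nu\cE\hat\kappa/\sigma+O(\eps\sqrt s)=O(\sqrt s).
\end{equation}
For fixed $\eps$, all integrands and intensities are bounded, and the intensity ratios are bounded away from zero. So $Q$ is a probability measure equivalent to $P$, and $\wt G$ is a $Q$-martingale for every admissible strategy.

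\medskip\emph{Step 2: averaging under $Q$.} Let $g$ be bounded, regular under $P$, and independent of $\eps$. Its $Q$-drift rate is $O(\sqrt s)$. Write $\int g\,dJ=gJ-g_0J_0-\int J_-dg$, and note that the $Q$-martingale part of $J$ has variance $O(\nu)$. Using also \eqref{w}, we find
\begin{equation}\label{avgQ}
\Big\|\sup_{t\le T}\Big|\int_0^tg\hat\kappa\,dt'\Big|\Big\|_{L^2(Q)}\le\frac{C\sqrt n}{\nu}\to0,\qquad
\Big\|\sup_{t\le T}\Big|\int_0^tgw\,dt'\Big|\Big\|_{L^2(Q)}\le C\eps\sqrt n.
\end{equation}

By It\^o's formula, $F(\Delta)$ has $Q$-drift rate $-m|\nabla F(\Delta)|^2-gw+O(1)$. Here $g=\nabla F(\Delta)^\top d\langle\Delta,W\rangle/dt$ is bounded and regular by Assumption \ref{A3}. Taking expectations and using $F\ge0$ gives
\[
m\,E_Q\int_0^T\frac{|\Delta|^2}{1+|\Delta|^2}\,dt\le C(1+\eps\sqrt n).
\]
Hence $E_Q\int_0^T(|\Delta|\wedge1)dt\to0$.

Let $Z'$ solve the equation for $Z$ with the $Q$-Brownian motion $W+\int w\,dt$ in place of $W$. Its law under $Q$ is the law of $Z$ under $P$. The two equations differ by $\int\sigma^Z(t,Z)w\,dt$. If $Z$ is present, then $\vt<2$ and $\eps\sqrt n\to0$. So \eqref{avgQ} and Gronwall's lemma give $E_Q[\sup_t|Z_t-Z'_t|^2]\to0$.

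Put $K'=\int_0^Tr_*(t,Z'_t)dt$. Since $r\circ c$ and $y_*$ are bounded and Lipschitz, \eqref{select} now yields
\begin{equation}\label{steer}
\limsup_{\eps\to0}E_Q\Big|\int_0^Tr(\bc_t)dt-K'\Big|\le\eta.
\end{equation}

\emph{Step 3: the likelihood ratio.} The logarithm of the density process is a $Q$-martingale plus a drift. On $A^1$, the drift rate is
\[
\tfrac12w^2+\tfrac12u^\top\Sigma^{-1}u+\nu\kappa_1\log\frac{\nu\kappa_1}{n\lambda_2}-\nu\kappa_1+n\lambda_2,
\]
and the martingale has variance rate $w^2+u^\top\Sigma^{-1}u+\nu\kappa_1\log^2(\nu\kappa_1/(n\lambda_2))=O(s)$. On $A^2$ the indices are exchanged. By \eqref{w} and $m^2=o(s)$, the variable $\ell=\log(dQ/dP)$ therefore satisfies
\[
E_Q\Big|\frac\ell s-\int_0^T(H_11_{A^1}+H_21_{A^2})dt\Big|\to0,\qquad
H_1=\begin{cases}\chi\lambda_2^2,&\vt<2,\\ \chi k_1^2+k_1\log(k_1/\lambda_2)-k_1+\lambda_2,&\vt=2,\\ \lambda_2,&\vt>2,\end{cases}
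\]
with $H_2$ defined symmetrically. We can write
\[
H_11_{A^1}+H_21_{A^2}=\bar H+\frac{H_1-H_2}{\kappa_1+\kappa_2}\,\hat\kappa,\qquad\bar H=\frac{\kappa_2H_1+\kappa_1H_2}{\kappa_1+\kappa_2}.
\]
By \eqref{avgQ}, the integral of the term containing $\hat\kappa$ tends to zero.

For $\vt<2$, we have $\bar H=\chi\lambda_1\lambda_2$. For $\vt=2$, \eqref{rho} gives $H_1=\rho+k_1(2\chi k_1+\log(k_1/\lambda_2))$, and so
\[
\bar H=\rho+\frac{k_1k_2}{k_1+k_2}\Big(2\chi(k_1+k_2)+\log\frac{k_1k_2}{\lambda_1\lambda_2}\Big)=\rho.
\]
For $\vt>2$, we have $\bar H-\lambda_1\wedge\lambda_2=x/(1+e^{x/\eta})\le\eta$ with $x=|\lambda_1-\lambda_2|$. So $\bar H\le r(\bc)+\eta$ in all cases. With \eqref{steer}, this gives
\begin{equation}\label{ell}
E_Q[(\ell-sK')^+]\le(1+T)\eta s+o(s).
\end{equation}

\emph{Step 4: conclusion.} For an admissible strategy, put $v=-\log E[e^{-\Phi(\wt G_T)}]$. By \eqref{shadow}, $v\ge-\log(-E[U(X)])$. The identity $E_Q[\exp(v-\ell-\Phi(\wt G_T))]=1$ implies $E_Q[(v-\ell-\Phi(\wt G_T))^+]\le1$. Since $0<\Psi'\le1/\gamma_1$,
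\[
\Psi(v-sK')\le\wt G_T+\frac{(v-\ell-\Phi(\wt G_T))^++(\ell-sK')^+}{\gamma_1}.
\]
Taking $Q$-expectations gives
\begin{equation}\label{final}
E_Q[\Psi(v-sK')]\le\frac{1+E_Q[(\ell-sK')^+]}{\gamma_1}.
\end{equation}
The left side equals $E[\Psi(v-sK_*)]$. As a function of $v$, it vanishes at $v_\eps$ and has slope at least $1/\gamma_2$. By \eqref{ell},
\[
v\le v_\eps+\frac{\gamma_2}{\gamma_1}(1+T)\eta s+o(s),
\]
uniformly over all admissible strategies. This completes the proof of (ii).

For (i), define $Q$ in the same way, without the integral with respect to $Y^\perp$. This needs only Assumption \ref{A1}. The drift and variance rates at the start of Step 3 are $O(s)$, so $E_Q[\ell^+]\le Cs$. Then \eqref{final} with $K'=0$ gives $v\le Cs$.\qed

\section{Exponential Utility}

For constant absolute risk aversion, the results take a more explicit form. They also show in which respects the formulas for $\vt<1$ cease to be valid.

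\begin{corollary}
Let $U(x)=-e^{-\gamma(x-x_0)}$ and let Assumption \ref{A1} hold. If $\vt>1$, let Assumption \ref{A3} hold as well. Then \eqref{table} holds, where $Q$ runs through the probability measures $Q\ll P$ under which $W$ is a local martingale.
\end{corollary}

\begin{proof}
Here $\Psi(x)=x/\gamma$, so $v_\eps=sE[K_*]$, and only $\vt=1$ needs an argument. Given $Q$, take its product with Wiener measure and weight it by $\exp(-\int_0^T\mu\,dB-K)$. The result is a martingale measure for $(W,D)$ with entropy $H(Q|P)+E_Q[K]$. By Jensen's inequality, $-\log(-V^0)$ is at most this number.

Conversely, take $\pi=\mu/\gamma$ and a bounded $h$ that does not depend on $B$. Integrating out $B$ gives
\begin{equation}\label{cara}
\bar E[U(X^{h,\pi})]=-E\Big[\exp\Big(-K-\gamma\int_0^Th\,dW\Big)\Big].
\end{equation}
Define $P_K$ by $dP_K/dP=e^{-K}/E[e^{-K}]$. This density is bounded and bounded away from zero. So the duality and the truncation argument of Section 4.2 apply to $W$ under $P_K$. They give
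\[
-\log(-V^0)\ge\min_QH(Q|P_K)-\log E[e^{-K}]=\min_Q\{H(Q|P)+E_Q[K]\}.\qedhere
\]
\end{proof}

At $\vt=1$, the myopic targets \eqref{myopic} correspond to $(h,\pi)=(0,\mu/\gamma)$. The proof shows that their distance from each other remains optimal, but that both should be shifted by a hedge against $K$. By \eqref{cara}, omitting the hedge lowers the limiting certainty equivalent by $\min_QH(Q|P_K)/\gamma$. This is positive unless $W$ is a $P_K$-martingale. For example, if $K$ is a nonconstant functional of $W$, the loss is $(E[K]+\log E[e^{-K}])/\gamma>0$.

For $\vt>1$, we can take $\gamma_1=\gamma_2=\gamma$ in Section 4.4, so that $\psi'=1/\gamma$. Under Assumption \ref{A3}, the nearly optimal policy then alternates between $a/\gamma$ and $-b/\gamma$ from \eqref{ab}, and adds a delta hedge if $Z$ is present. For $1<\vt<2$, these two targets are again \eqref{myopic}. At $\vt=2$, the rates $\lambda_2$ and $\lambda_1$ in \eqref{myopic} are replaced by the smaller numbers $k_1$ and $k_2$.

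The welfare rate at $\vt=2$ is also strictly smaller than its counterpart for $\vt<2$:
\[
\rho(\chi,\lambda_1,\lambda_2)<\chi\lambda_1\lambda_2.
\]
To see this, write $k_1=\lambda_2e^{-x_1}$ and $k_2=\lambda_1e^{-x_2}$, so that $x_1+x_2=2\chi(k_1+k_2)>0$. By \eqref{rho}, $\rho\le\lambda_2x_1-\chi k_1^2$ and $\rho\le\lambda_1x_2-\chi k_2^2$, and at least one inequality is strict. Hence
\[
(\lambda_1+\lambda_2)\rho<\chi\lambda_1(2\lambda_2k_1-k_1^2)+\chi\lambda_2(2\lambda_1k_2-k_2^2)\le\chi\lambda_1\lambda_2(\lambda_1+\lambda_2).
\]
For a symmetric order flow $\lambda_1=\lambda_2=\lambda$, the system \eqref{rho} reduces to
\[
\rho=\lambda-\frac{x(2+x)}{4\chi},\qquad xe^x=2\chi\lambda.
\]
If the half-spread equals the volatility per trade $\sigma/\sqrt{2n\lambda}$, then $\chi\lambda=1$ and $\rho\approx0.39\,\chi\lambda^2$. For constant coefficients, extrapolating the formula from $\vt<1$ would then overstate the gain by a factor of about $2.5$.

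\end{document}
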